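# Oracle Complexity of Acceleration under Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative-error oracle returns a gradient corrupted by an adversarial perturbation of at most $\alpha$ times its norm. We study how large $\alpha$ can be before the accelerated rate $O(\sqrt\kappa\log(1/\varepsilon))$ is lost in smooth strongly convex minimization with condition number $\kappa$. Previous work attains this rate for $\alpha=O(\kappa^{-1/4})$, rules it out for linear-span methods when $\alpha\log\kappa\to\infty$, and leaves the intermediate range open. We show that, for all $\alpha\le c/\log\kappa$, the deterministic oracle complexity is
$$\kappa^{\frac12+\Theta\left(\frac1{\log(1/\alpha)}\right)}\log(1/\varepsilon)$$
up to constant factors. In particular, the accelerated rate is attainable if and only if $\alpha\le\kappa^{-\delta}$ for some fixed $\delta>0$, so neither of the previous thresholds is sharp. The upper bound uses a recursive proximal method whose accuracy requirement is the same at every level. The lower bound uses a recursive adversary that forces a constant-factor loss at every level, and it holds without a linear-span assumption.

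## 1 Introduction

Learning algorithms often work with gradients that are accurate only in proportion to their size. Floating-point arithmetic and gradient compression produce errors of this kind (Beznosikov et al., 2023), and such errors also arise in Byzantine-robust aggregation (Gaucher et al., 2026). They can be biased, so repeating a query does not remove them.

Gradient descent tolerates a constant relative error and still needs only $O(\kappa\log(1/\varepsilon))$ iterations. The accelerated method of Nesterov (1983) needs $O(\sqrt\kappa\log(1/\varepsilon))$ exact gradients, but it is more fragile. Its momentum is a sum of many gradients, and this sum can be much shorter than their total length. Errors that are small relative to each gradient can therefore dominate the sum.

We ask how much of this fragility is unavoidable. Specifically, for which error levels $\alpha$ does some algorithm retain the accelerated rate, and what is the cost of exceeding them? Vasin and Gasnikov (2026) place the threshold between $\kappa^{-1/4}$ and $1/\log\kappa$ and leave this gap as an open problem.

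**Contributions.** We give an algorithm that uses
$$O\Big(\big(\kappa^{\frac12+\frac{C}{\log(1/\alpha)}}+\kappa e^{-c/\alpha}\big)\log\frac1\varepsilon\Big)$$
oracle calls for every $\alpha\le1/2$. It has the accelerated rate whenever $\alpha\le\kappa^{-\delta}$, for an arbitrarily small fixed $\delta>0$. It is within a factor $\kappa^{o(1)}$ of that rate whenever $\alpha\le c/\log\kappa$.

Our principal result is a lower bound of the same form. Every deterministic algorithm needs
$$\Omega\Big(\kappa^{\frac12+\frac{c}{\log(1/\alpha)}}\log\frac1\varepsilon\Big)$$
oracle calls. Together, the two bounds determine the threshold for deterministic acceleration. For $\alpha\le c/\log\kappa$, they also determine the excess of the optimal exponent over $1/2$ up to an absolute constant factor.

### 1.1 Related Works

Relative gradient error goes back to Polyak (1987). Acceleration with additive errors was studied by d'Aspremont (2008) and Devolder et al. (2014), and acceleration with relative errors by Vasin et al. (2023). Gaucher et al. (2026) ask whether relative error makes acceleration strictly harder than gradient descent.

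The closest work is that of Vasin and Gasnikov (2026). They report $\alpha=O(\kappa^{-1/4})$ as the range in which known methods accelerate. Using quadratic objectives with fixed affine oracles, they also show that linear-span methods cannot accelerate uniformly when $\alpha\log\kappa\to\infty$. Our hard instances are nonquadratic and show that acceleration fails at much smaller error levels.

Our algorithm combines three established tools: relative-error proximal steps (Solodov and Svaiter, 1999), their acceleration (Monteiro and Svaiter, 2013; see also Lin et al., 2015), and accumulated regularization for making gradients small (Allen-Zhu, 2018; Lan et al., 2023). The new point is that they can be nested to unbounded depth without tightening the required accuracy.

Our lower bound uses resisting oracles (Nemirovsky and Yudin, 1983) and smoothed maxima of affine functions (Guzmán and Nemirovski, 2015). Its base case and its treatment of strong convexity are in the spirit of Drori (2017) and Drori and Taylor (2022). The new ingredient is the amplification step in Lemma 5.

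## 2 Background and Problem Setup

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Write $\kappa=L/\mu$ and $f^*=\min f$. All norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Relative-error oracles.** Fix $\alpha\in(0,1/2]$. An *$\alpha$-oracle* for $f$ is any map $G:\mathbb R^n\to\mathbb R^n$ such that
$$\|G(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|\qquad\text{for all }x.\tag{1}$$
No continuity is assumed. An algorithm knows $\mu$, $L$, $\alpha$ and a starting point $x_0$, and it accesses $f$ only through $G$. Its queries and output may be arbitrary deterministic functions of the previous answers.

**Oracle complexity.** For $\varepsilon\in(0,1/4]$, let $N(\kappa,\alpha,\varepsilon)$ be the smallest number of queries with which some algorithm guarantees
$$f(\hat x)-f^*\le\varepsilon\,\big(f(x_0)-f^*\big)$$
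in every dimension, for every such $f$ and every $\alpha$-oracle. By scaling, this number depends on $\mu$ and $L$ only through $\kappa$.

## 3 Acceleration by Recursive Proximal Steps

We first analyze a single level of acceleration. This is a perturbed version of the argument of Monteiro and Svaiter (2013), and its range of validity corresponds to the known threshold $\kappa^{-1/4}$. We then nest such levels to go beyond that threshold. Proofs are deferred to Appendix A.

### 3.1 One Level of Acceleration

For $m>0$ and a center $\bar z$, let
$$\varphi(x)=f(x)+\frac m2\|x-\bar z\|^2,\qquad x^\circ=\arg\min\varphi,\qquad b=\|\nabla f(x^\circ)\|.$$
The vector $\nabla\varphi(x)$ is the sum of $\nabla f(x)-\nabla f(x^\circ)$ and $m(x-x^\circ)$. These two vectors have a nonnegative inner product, so
$$\|\nabla f(x)-\nabla f(x^\circ)\|\le\|\nabla\varphi(x)\|.\tag{2}$$
In particular, $G(x)+m(x-\bar z)$ estimates $\nabla\varphi(x)$ with error at most $\alpha(\|\nabla\varphi(x)\|+b)$.

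**Lemma 1.** *Let $\alpha\le1/8$, $1\le K\le(30\alpha^2)^{-2}$ and $J\ge0$. Suppose that a subroutine maps every $y$ to a point $x$ with*
$$\|\nabla\varphi(x)+Km(x-y)\|\le\tfrac12\|\nabla\varphi(x)\|+J.\tag{3}$$
*Then, from any point $z$, at most $29\sqrt K$ subroutine calls and equally many oracle calls produce a point $z'$ with*
$$\|z'-x^\circ\|\le\tfrac12\|z-x^\circ\|+\frac{30}{m}\big(K^{-1/4}J+\alpha b\big).$$

The subroutine error $J$ is attenuated by the factor $K^{-1/4}$. When $K$ is of order $\alpha^{-4}$, a subroutine error comparable to $b$ is therefore no more harmful than the oracle error $\alpha b$.

### 3.2 Recursion and the Upper Bound

Call $x$ a *$\lambda$-step from $y$* if
$$\|\nabla f(x)+\lambda(x-y)\|\le\tfrac14\|\nabla f(x)\|.\tag{4}$$
We compute a $\lambda$-step by minimizing a sequence of increasingly regularized functions. Each of them is handled by Lemma 1, with steps for a much larger parameter as the subroutine. The attenuation in Lemma 1 allows every level to use the same constant $1/4$.

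**Lemma 2.** *Let $c_1=10^{-6}$, $\alpha\le c_1$ and $Le^{-c_1/\alpha}\le\lambda\le L$. A $\lambda$-step from any point can be computed with at most $C(L/\lambda)^{1/2+C/\log(1/\alpha)}$ oracle calls.*

Iterating these steps gives the upper bound.

**Theorem 3.** *For all $\kappa\ge1$, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1/4]$,*
$$N(\kappa,\alpha,\varepsilon)\le C\Big(\kappa^{\frac12+\frac C{\log(1/\alpha)}}+\kappa e^{-c/\alpha}\Big)\log\frac1\varepsilon .$$

The first term reflects a recursion of depth $O(1+\log\kappa/\log(1/\alpha))$ that loses a constant factor per level. The second term is at most one when $\alpha\le c/\log\kappa$.

## 4 Lower Bound for Deterministic Algorithms

This section shows that the loss per level in Theorem 3 is necessary. The idea is as follows. Concatenating $M$ hard instances on orthogonal subspaces gives an instance that lasts $M$ times longer and has roughly $M^2$ times the condition number. This reproduces the square-root law. We improve on it by considering two ways in which an algorithm can behave.

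If its gradients are concentrated on a few of the $M$ instances, then they are large, and the oracle can hide an additional descent direction in them. If its gradients are often spread over many instances, then the current instance receives less weight and lasts longer. Auxiliary instances, which we call guards, prevent the algorithm from succeeding with only a few spread-out gradients.

We formalize hard instances as blocks. Lemma 4 constructs a basic block, Lemma 5 amplifies it, and Lemma 6 converts blocks into smooth strongly convex functions.

**Blocks.** A block is a strategy in the following game against an environment. Vectors are finitely supported on a countable set of coordinates, which the block opens gradually. Inequalities between vectors are coordinatewise.

In round $t$, the block opens finitely many new coordinates. It presents a real-valued, convex, coordinatewise nondecreasing function $V_t$ of the open coordinates. The environment replies with a point $p_t\le0$ supported on the open coordinates, a subgradient $g_t\in\partial V_t(p_t)$, and a weight $w_t\in[0,1]$, subject to
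$$p_t=-w_tg_t\quad\text{on the coordinates opened in round }t.\tag{5}$$
The round *costs* $\sqrt{w_t}$. The environment stops after a finite number of rounds of its choice, and it must stop as soon as the total cost reaches a budget $s\ge1$. The total cost is thus less than $s+1$.

When the game stops, the block may open further coordinates. For each round $t$, it then announces a *hidden vector* $e_t\ge0$ supported on coordinates opened after round $t$. Define the *final gradients* and *final cuts* by
$$\hat g_t=g_t+e_t\ge0,\qquad \ell_t(x)=V_t(p_t)+\langle\hat g_t,x-p_t\rangle .$$
The total number of opened coordinates must be bounded by a function of the number of rounds. We call the strategy an *$(s,H,I)$-block* if, in every play and for all rounds $t$ and $k$:

- **(B1)** $V_t(p_t)\ge-H$ and $\ell_t(0)\le0$.
- **(B2)** $\ell_t(p_k)\le V_k(p_k)$.
- **(B3)** $\langle\hat g_t,d\rangle\ge1$, where $d\ge0$ does not depend on $t$ and satisfies $\|d\|^2\le I$.
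- **(B4)** $\|e_t\|^2\le\frac{\alpha^2}{16}\big(\|\hat g_t\|^2-1/I\big)$.

Since $V_t(p_t)\le\ell_t(0)$, all observed values lie in $[-H,0]$. Replacing $V_t(x)$ by $\omega^2V_t(x/\omega)$ turns an $(s,H,I)$-block into an $(s,\omega^2H,I/\omega^2)$-block. Hence only the product $HI$ matters, and it plays the role of the condition number.

**Lemma 4.** *For every $s\ge1$, there is an $(s,1,18s^2)$-block.*

This block uses no hidden vectors and corresponds to the classical lower bound. The next lemma is where the oracle error enters.

**Lemma 5 (Amplification).** *There are absolute constants $c_0\in(0,1/2)$ and $C_0\ge2$ with the following property. If an $(s,1,Q)$-block exists and $M\ge C_0/\alpha^2$ is an integer, then an $\big(Ms,\,1,\,(1-c_0)M^2Q\big)$-block exists.*

**From blocks to smooth functions.** Condition (5) is the optimality condition of a proximal step along directions orthogonal to the query. A block can therefore be played against an algorithm through a Moreau envelope. Using a sequence of geometrically shrinking blocks gives the dependence on $\varepsilon$.

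**Lemma 6.** *Let $s$ be a positive integer. If an $(s,1,Q)$-block exists and $\kappa\ge1+12Q$, then $N(\kappa,\alpha,\varepsilon)\ge s\lfloor\log_4(1/\varepsilon)\rfloor$.*

Applying Lemma 5 on the order of $\log\kappa/\log(1/\alpha)$ times yields our main theorem.

**Theorem 7.** *For all $\kappa\ge217$, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1/4]$,*
$$N(\kappa,\alpha,\varepsilon)\ge c\,\kappa^{\frac12+\frac c{\log(1/\alpha)}}\log\frac1\varepsilon .$$

### 4.1 The Threshold for Acceleration

Let the error level $\alpha(\kappa)\in(0,1/2]$ depend on the condition number. We say that it *permits acceleration* if $N(\kappa,\alpha(\kappa),\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$ as $\kappa\to\infty$, uniformly in $\varepsilon\in(0,1/4]$.

**Corollary 8.** *The error level $\alpha(\kappa)$ permits acceleration if and only if there is a $\delta>0$ such that $\alpha(\kappa)\le\kappa^{-\delta}$ for all sufficiently large $\kappa$. Moreover, for $\kappa\ge217$ and $\alpha\le c/\log\kappa$,*
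$$c\,\kappa^{c/\log(1/\alpha)}\le\frac{N(\kappa,\alpha,\varepsilon)}{\sqrt\kappa\,\log(1/\varepsilon)}\le C\,\kappa^{C/\log(1/\alpha)} .$$

For example, $\alpha=\kappa^{-1/100}$ costs only a constant factor. In contrast, $\alpha=(\log\kappa)^{-2}$ costs a factor $\kappa^{\Theta(1/\log\log\kappa)}$. This exceeds every power of $\log\kappa$, even though $\alpha\log\kappa\to0$. Because the lower bound holds for every $\varepsilon$, the loss affects the linear convergence rate and cannot be confined to an initial phase.

## 5 Conclusion

We determined when deterministic acceleration survives relative gradient error: the error must be polynomially small in the condition number, and any fixed power suffices. For $\alpha\le c/\log\kappa$, the optimal exponent of $\kappa$ is $1/2+\Theta(1/\log(1/\alpha))$. In both bounds, a constant factor is lost each time the condition number grows by a fixed power of $1/\alpha$.

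Several questions remain. The constants in our two exponents are far apart. Our bounds do not match when $\alpha$ is much larger than $1/\log\kappa$, so the optimal exponent for fixed $\alpha$ is still open. Finally, our hard function depends on the algorithm, and Theorem 7 does not cover randomized methods or oracles that also return function values.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *Journal of Machine Learning Research*, 24, 2023.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19, 2008.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

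Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39, 2017.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

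A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6, 1999.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optimization Methods and Software*, 38, 2023.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Set $T=\lceil28\sqrt K\rceil\le29\sqrt K$, so that $\alpha^2T\le1$. Let $h=1/(Km)$, $a_k=hk/32$ and $A_k=a_1+\dots+a_k$, with $A_0=0$. Then $A_k\ge hk^2/64$ and $a_k^2\le hA_k/16$.

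Start from $x_0=v_0=z$. For $k=1,\dots,T$, apply the subroutine to
$$y_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$$
to obtain $x_k$. Then set $\tilde r_k=G(x_k)+m(x_k-\bar z)$ and $v_k=v_{k-1}-a_k\tilde r_k$.

Write $r_k=\nabla\varphi(x_k)$ and $R_k=\|v_{k-1}-x^\circ\|$, and define
$$E_k=A_k\big(\varphi(x_k)-\varphi(x^\circ)\big)+\tfrac12\|v_k-x^\circ\|^2 .$$
Applying convexity at $x_k$ to the points $x_{k-1}$ and $x^\circ$, and expanding the square, gives
$$E_k-E_{k-1}\le A_k\langle r_k,x_k-y_k\rangle+\tfrac12a_k^2\|\tilde r_k\|^2+a_k\|\tilde r_k-r_k\|R_k .$$
By (3) and the bound $\|\tilde r_k-r_k\|\le\alpha(\|r_k\|+b)$,
$$\begin{aligned}
\langle r_k,x_k-y_k\rangle&\le h\big(-\tfrac14\|r_k\|^2+J^2\big),\\
\tfrac12\|\tilde r_k\|^2&\le2\|r_k\|^2+\alpha^2b^2,\\
a_k\|\tilde r_k-r_k\|R_k&\le2a_k^2\|r_k\|^2+Ta_k^2\alpha^2b^2+\Big(\frac{\alpha^2}8+\frac1{4T}\Big)R_k^2 .
\end{aligned}$$
The total coefficient of $\|r_k\|^2$ is $4a_k^2-hA_k/4\le0$. Since $R_k^2\le2E_{k-1}$ and $\alpha^2\le1/T$,
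$$E_k\le\Big(1+\frac3{4T}\Big)E_{k-1}+hA_T\Big(J^2+\frac T8\alpha^2b^2\Big).$$
It follows that $E_T\le3E_0+3ThA_T(J^2+T\alpha^2b^2/8)$. Strong convexity now yields
$$\|x_T-x^\circ\|^2\le\frac{2E_T}{mA_T}\le\frac{192K}{T^2}\|z-x^\circ\|^2+\frac{6TJ^2}{Km^2}+\frac{3T^2\alpha^2b^2}{4Km^2}.$$
The three terms are at most $\frac14\|z-x^\circ\|^2$, $174K^{-1/2}J^2/m^2$ and $631\alpha^2b^2/m^2$. Taking square roots proves the lemma with $z'=x_T$. $\square$

### A.2 Proof of Lemma 2

Let $K=(30\alpha^2)^{-2}$, which is at least $\max\{32,1/\alpha\}$. We define a recursive procedure for all $\lambda\in[Le^{-c_1/\alpha},33L]$.

**The procedure.** Given $y$, put $m_i=2^i\lambda$, and let $q\ge0$ be the first index with $m_q\ge L$. Set $z_0=y$ and $\varphi_0=f+\frac\lambda2\|\cdot-y\|^2$. In stage $i=0,\dots,q$, apply Lemma 1 seven times in succession to $\varphi_i$, starting from $z_i$ and using the parameter
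$$K_i=\min\{K,\ 16(L+m_i)/m_i\}.$$
Call the result $z_{i+1}$, and set $\varphi_{i+1}=\varphi_i+\frac{m_i}2\|\cdot-z_{i+1}\|^2$. The procedure returns $z_{q+1}$.

Up to an additive constant, $\varphi_i=f+\frac{m_i}2\|\cdot-\bar z_i\|^2$ for a known center $\bar z_i$. Let $x_i^\circ$ be its minimizer and $b_i=\|\nabla f(x_i^\circ)\|$. On input $u$, the subroutine of stage $i$ is implemented in one of two ways.

*Direct case: $K_i=16(L+m_i)/m_i$.* Let $r=\nabla\varphi_i(u)$, let $\tilde r$ be its oracle estimate, and take $x=u-\tilde r/(K_im_i)$. Smoothness gives
$$\|\nabla\varphi_i(x)-r\|\le\|\tilde r\|/16\le\|r\|/8+\alpha b_i .$$
Hence $\|r\|\le\frac87(\|\nabla\varphi_i(x)\|+\alpha b_i)$ and $\|\nabla\varphi_i(x)-\tilde r\|\le\|r\|/4+2\alpha b_i$. Thus (3) holds with $J=3\alpha b_i$.

*Recursive case: $K_i=K<16(L+m_i)/m_i$.* Here $m_i<16L/(K-16)\le L$, so $\lambda'=(K+1)m_i$ lies in $[K\lambda,33L]$. Recursively compute a $\lambda'$-step $x$ from $(Ku+\bar z_i)/(K+1)$. By (4) and (2),
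$$\|\nabla\varphi_i(x)+Km_i(x-u)\|\le\tfrac14\|\nabla f(x)\|\le\tfrac14\|\nabla\varphi_i(x)\|+\tfrac14b_i .$$
Thus (3) holds with $J=b_i/4$.

Each recursive call multiplies $\lambda$ by at least $K$, and no such call occurs when $\lambda\ge L$. The recursion therefore terminates, and we may assume inductively that recursive calls are correct.

**Correctness.** In both cases $K_i^{-1/4}J\le3\alpha b_i$. Hence $\delta_i:=m_i\|z_{i+1}-x_i^\circ\|$ satisfies
$$\delta_i\le\frac{m_i}{128}\|z_i-x_i^\circ\|+240\alpha b_i.\tag{6}$$
Comparing the values of $\varphi_{i+1}$ at $x_{i+1}^\circ$ and $x_i^\circ$ shows that $\|x_{i+1}^\circ-z_{i+1}\|\le\delta_i/m_i$. Also, $\nabla\varphi_i(x_{i+1}^\circ)=m_i(z_{i+1}-x_{i+1}^\circ)$. Together with (2), these facts give
$$m_{i+1}\|z_{i+1}-x_{i+1}^\circ\|\le2\delta_i,\qquad
\|\nabla f(x_{i+1}^\circ)-\nabla f(x_i^\circ)\|\le\delta_i,\qquad
\lambda\|x_{i+1}^\circ-x_i^\circ\|\le2\delta_i .\tag{7}$$

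Let $D=\sum_{i=0}^q\delta_i$. Then $b_i\le b_0+D$ and $m_0\|z_0-x_0^\circ\|=b_0$. The assumptions imply $\alpha(q+1)\le4c_1$, so $240\alpha(q+1)\le1/128$. Summing (6) gives
$$D\le\frac{b_0+2D}{128}+\frac{b_0+D}{128},\qquad\text{and hence}\qquad D\le\frac{2b_0}{125}.$$
For $x=z_{q+1}$, the bounds (7) and $L\le m_q$ yield $\|\nabla f(x)-\nabla f(x_0^\circ)\|\le D$ and $\lambda\|x-x_0^\circ\|\le2D$. Since $\nabla f(x_0^\circ)+\lambda(x_0^\circ-y)=0$,
$$\|\nabla f(x)+\lambda(x-y)\|\le3D\le\tfrac14(b_0-D)\le\tfrac14\|\nabla f(x)\| .$$

**Cost.** We show by induction on $j\ge0$ that the cost is at most $A^{j+1}\sqrt{L/\lambda}$ whenever $\lambda\ge LK^{-j}$, for an absolute constant $A\ge1$.

Since $m_i\le33L$, we have $K_i\le CL/m_i$. A direct stage therefore costs at most $C\sqrt{L/m_i}$. A recursive stage occurs only if $j\ge1$, and it costs at most
$$C\sqrt K\Big(1+A^j\sqrt{L/(Km_i)}\Big)\le CA^j\sqrt{L/m_i}.$$
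Summing the geometric series over $i$ completes the induction when $A$ is large enough. Taking $j=\lceil\log(L/\lambda)/\log K\rceil$ proves the lemma. $\square$

### A.3 Proof of Theorem 3

Choose an absolute constant $\alpha_0\le c_1$ such that the exponent in Lemma 2 is at most $3/4$ for all $\alpha\le\alpha_0$.

If $\alpha>\alpha_0$, use gradient descent. For $x=y-G(y)/L$, smoothness gives
$$f(x)\le f(y)-\frac{\|\nabla f(y)\|^2-\|G(y)-\nabla f(y)\|^2}{2L}\le f(y)-\frac3{4\kappa}\big(f(y)-f^*\big).$$
The resulting bound $C\kappa\log(1/\varepsilon)$ suffices, because $e^{-c/\alpha}$ is bounded below in this range.

If $\alpha\le\alpha_0$, take $\lambda=\max\{\mu,Le^{-c_1/\alpha}\}$. Every $\lambda$-step $x$ from $y$ satisfies
$$f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle\ge\frac3{4\lambda}\|\nabla f(x)\|^2\ge\frac\mu\lambda\big(f(x)-f^*\big).$$
Thus $C(\lambda/\mu)\log(1/\varepsilon)$ steps suffice. When $\lambda=\mu$, Lemma 2 gives the first term of the theorem. Otherwise the total cost is at most
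$$C\frac\lambda\mu\Big(\frac L\lambda\Big)^{3/4}\log\frac1\varepsilon=C\kappa e^{-c_1/(4\alpha)}\log\frac1\varepsilon .\qquad\square$$

### A.4 Proof of Lemma 4

We construct an $(s,6s,3s)$-block with $e_t=0$. The lemma then follows by scaling.

Set $\beta_1=0$. In round $t$, open one coordinate $x^{(t)}$ and present
$$V_t(x)=\max\Big\{\max_{k<t}a_k(x),\ \max_{1\le\gamma\le2^t}\Big(\beta_t+\gamma x^{(t)}-\frac1{2\gamma^2}\Big)\Big\}.$$
The maximizer over $\gamma$ is unique by strict concavity, so the second term is differentiable. After the reply, let $\gamma_t$ be this maximizer at $x=p_t$, and define
$$a_t(x)=\beta_t+\gamma_tx^{(t)}-\frac1{2\gamma_t^2},\qquad\beta_{t+1}=\beta_t-\frac2{\gamma_t^2}.$$
Then $\ell_t$ is a convex combination of $a_1,\dots,a_t$. By (5), the number $u=|p_t^{(t)}|$ is at most $w_t\gamma_t$.

At $x=p_t$, the derivative with respect to $\gamma$ is $\gamma^{-3}-u$. If $\gamma_t<2^t$, optimality gives $\gamma_t^{-3}\le u\le w_t\gamma_t$, so $\gamma_t^{-2}\le\sqrt{w_t}$. Therefore
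$$\sum_t\gamma_t^{-2}\le\sum_t\big(\sqrt{w_t}+4^{-t}\big)\le3s .$$
If $\gamma_t>1$, optimality gives $u\le\gamma_t^{-3}$. This inequality also holds if $\gamma_t=1$, since then $u\le w_t$. Consequently,
$$V_t(p_t)\ge a_t(p_t)\ge\beta_{t+1}\ge-6s .$$
As $a_k(0)\le0$ for every $k$, this proves (B1).

If $j\le k$, then $a_j\le V_k$. If $j>k$, then $a_j(p_k)\le\beta_{k+1}\le V_k(p_k)$. This proves (B2). The vector with coordinates $d^{(t)}=1/\gamma_t$ satisfies (B3), and (B4) follows from (B3) by Cauchy–Schwarz. $\square$

### A.5 Proof of Lemma 5

We use two standard subdifferential rules (Hiriart-Urruty and Lemaréchal, 2001, Sections D.4.3 and D.4.4).

- If $\Phi$ is finite, convex and nondecreasing, and each $z_b$ is finite and convex, then the subgradients of $\Phi(z(x))$ are the sums $\sum_bW_bg_b$ with $W\in\partial\Phi(z(x))$ and $g_b\in\partial z_b(x)$.
- If $\Phi=\max_\pi\Psi(\pi,\cdot)$ over a compact set, where $\Psi$ is continuous and convex in its second argument, then $\partial\Phi(z)$ is the convex hull of the sets $\partial_z\Psi(\pi,z)$ over all maximizers $\pi$.

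Let $\eta$ be a sufficiently small power of $1/2$, and put $\rho=400\eta^5$. In this proof, the constants $C$ do not depend on $\eta$. We build a *parent* block with budget $Ms$ from *child* blocks on disjoint sets of coordinates. Its other parameters will be
$$H'=(1+2\rho)M,\qquad I'=(1-\eta^4/32)MQ .$$
For small $\eta$, we have $H'I'\le(1-\eta^4/64)M^2Q$. The lemma then follows by scaling, with $c_0=\eta^4/64$.

**Spread and location.** For a probability vector $\pi$ on $\{1,\dots,M\}$, write $F_i=\pi_1+\dots+\pi_i$ and define
$$S(\pi)=\sum_{i<M}\Big(\min\{F_i,1-F_i\}-\frac18\Big)_+^2,\qquad
U(\pi)=1+\sum_{i<M}\min\Big\{1,\Big(\frac32-2F_i\Big)_+\Big\}.$$
The function $\sqrt S$ is $1$-Lipschitz in the vector $F$. Changing a single $F_i$ by $\delta$ changes $S$ by at most $|\delta|$ and $U$ by at most $2|\delta|$.

Let $l=\min\{i:F_i\ge1/4\}$ and $r=\min\{i:F_i>3/4\}$. The interval $[l,r]$ has mass at least $1/2$. It contains both $U(\pi)$ and the median $\min\{i:F_i\ge1/2\}$. Each $i\in[l,r-1]$ contributes at least $1/64$ to $S$, so $r-l\le64S(\pi)$. In particular,
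$$\pi\big(\{j:|j-U(\pi)|\le64S(\pi)\}\big)\ge\tfrac12 .\tag{8}$$

**Sites.** A *site* is a pair $v=(\sigma,k)$, where $\sigma\in[\eta^{-4},M]$ is a power of two and $k\in[0,M]$ is a multiple of $\sigma$. There are at most $4\eta^4M$ sites. Let $\zeta(u)=(1-2\,\mathrm{dist}(u,[1,2]))_+$, and set
$$\chi_v(\pi)=\min\Big\{\zeta\Big(\frac{S(\pi)}\sigma\Big),\ \zeta\Big(1+\frac{U(\pi)-k}\sigma\Big)\Big\}.$$
If $\chi_v(\pi)>0$, then
$$\sigma/2<S(\pi)<5\sigma/2,\qquad-\sigma/2<U(\pi)-k<3\sigma/2 .\tag{9}$$
Hence at most six sites have $\chi_v(\pi)>0$. If $S(\pi)\ge\eta^{-4}$, then some site has $\chi_v(\pi)=1$. For such a site, (8) shows that $\pi$ has mass at least $1/2$ within distance $129\sigma$ of $k$.

**The parent strategy.** There is a sequence of $M$ *main* children, each an $(s,1,Q)$-block. Each site $v=(\sigma,k)$ also has a sequence of $n_v=\eta^3\sigma$ *guards*, each an $(s,\eta^2,Q/\eta^2)$-block.

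Within each sequence, children are used in order. The current child is *live* and plays in every round. Once its cost reaches $s$, it is stopped and becomes *closed*, and its successor starts in the next round. A site whose guards are all closed is *exhausted*. When the parent is stopped, it stops all live children. Coordinates opened by a child on stopping count as opened by the parent in its next round, or when the parent stops.

Associate with each child $b$ a function $z_b(x)$. It is zero if $b$ has not started, the presented function if $b$ is live, and the maximum of the final cuts of $b$ if $b$ is closed. For a vector $z$ of child values, define
$$y_v(z)=\max\Big\{0,\ \max_{1\le i\le n_v}\big(z_{v,i}+2\eta^2(n_v+1-i)\big)\Big\}$$
and
$$\Psi(\pi,z)=\sum_{j=1}^M\pi_j\big(z_j-(j-1)(1+2\rho)\big)+\rho\sum_{i<M}F_i(1-F_i)+\sum_v\chi_v(\pi)y_v(z).$$
The function $\Phi(z)=\max_\pi\Psi(\pi,z)$ is convex and nondecreasing, and it is the same in all rounds. The parent presents $V_t(x)=\Phi(z(x))$.

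Given the reply $(p_t,g_t,w_t)$, put $z^t=z(p_t)$. Write $g_t=\sum_bW_b^tg_{b,t}$ with $W^t\in\partial\Phi(z^t)$ and $g_{b,t}\in\partial z_b(p_t)$. The vector $W^t$ is an average of subgradients of $\Psi(\pi,\cdot)$ over maximizers $\pi$, so its entries lie in $[0,1]$.

Each live child $b$ receives its part of $p_t$, the subgradient $g_{b,t}$, and the weight $w_tW_b^t$. This reply satisfies (5). By (B1), all child values are at most zero at $p_t\le0$. It follows that
$$0\le y_v(z^t)\le2\eta^5\sigma.\tag{10}$$

The next lemma describes the maximizers in a round.

**Lemma 9.** *In every round:*

1. *Children that have not started have weight zero. If $v$ is not exhausted, every subgradient of $y_v$ at $z^t$ is a probability vector on the started guards of $v$.*
2. *Any two maximizers $\pi,\pi'$ satisfy $S(\pi')\le4S(\pi)$ and $|U(\pi')-U(\pi)|\le336S(\pi)$.*
3. *At most $C$ sites have a guard of positive weight. If any guard has positive weight, every main child has weight at most $7/8$.*

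*Moreover, $\Phi(0)=0$.*

*Proof.* For part 1, let $j$ be the live main child. Then $z_j^t\ge-1$, and $z_i^t=0$ for $i>j$. Moving mass $\delta>0$ from an index $i>j$ to $i-1$ increases the first sum in $\Psi$ by at least $2\rho\delta$.

This move changes only $F_{i-1}$, so the second term of $\Psi$ changes by at most $\rho\delta$. At most twelve of the $\chi_v$ change, each by at most $4\delta/\sigma$. By (10), the third term changes by at most $96\eta^5\delta<\rho\delta$. The move therefore increases $\Psi$, and maximizers have no mass beyond $j$. At $z=0$, the same argument shows that the maximizer is the point mass at $1$, so $\Phi(0)=0$.

A live guard has value at least $-\eta^2$. Its term in $y_v$ thus strictly exceeds zero and the terms of all later guards. This proves part 1.

For part 2, write $S=S(\pi)$ and $S'=S(\pi')$, and let $F,F'$ be the corresponding cumulative vectors. At $(\pi+\pi')/2$, the first two terms of $\Psi$ exceed their average over $\pi$ and $\pi'$ by $\rho\|F-F'\|^2/4$. The third term is always nonnegative, and by (9) and (10) it is at most $24\eta^5$ times the spread. Optimality gives
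$$\|F-F'\|^2\le\frac{96\eta^5}\rho\max\{S,S'\}\le\frac14\max\{S,S'\}.$$
Since $\sqrt S$ is $1$-Lipschitz, we obtain $S'\le4S$ and $\|F-F'\|^2\le S$.

Let $r$ be the right endpoint defined above for $\pi$, and let $j'$ be the median of $\pi'$. For $r\le i<j'$ we have $F_i-F_i'>1/4$, so $j'-r\le16\|F-F'\|^2$. Therefore
$$U(\pi')-U(\pi)\le64S'+16\|F-F'\|^2+64S\le336S .$$
The middle expression is symmetric in $\pi$ and $\pi'$, which proves part 2.

For part 3, a guard of $v$ has positive weight only if $\chi_v$ is positive at some maximizer. Part 2 and (9) leave at most $C$ choices for $(\sigma,k)$. If such a site exists, then every maximizer has positive spread. Each maximizer then has some $F_i\in(1/8,7/8)$, so all its entries are below $7/8$. The main weights are averages of these entries. $\square$

**Final cuts and properties (B1), (B2).** For a child $b$ that is live in round $t$, let $\ell_{b,t}$ and $e_{b,t}$ be its final cut and hidden vector for that round. For a child that is already closed, set $e_{b,t}=0$, and let $\ell_{b,t}$ be a convex combination of its final cuts active at $p_t$ with gradient $g_{b,t}$. In both cases, write $\hat g_{b,t}=g_{b,t}+e_{b,t}$.

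On stopping, the parent opens one more coordinate, with unit vector $\mathbf u$, and announces
$$e_t=\sum_bW_b^te_{b,t}+\theta_t\mathbf u,$$
where $\theta_t\ge0$ is chosen below. Its final cuts are
$$\ell_t(x)=\Phi(z^t)+\sum_bW_b^t\big(\ell_{b,t}(x)-z_b^t\big)+\theta_t\langle\mathbf u,x\rangle .$$

Every final cut $\ell$ of a child $b$ satisfies $\ell(p_k)\le z_b^k$ in every round $k$. Before $b$ starts, this is the inequality $\ell(0)\le0$. While $b$ is live, it is (B2), and afterwards it holds by the definition of $z_b$. Since $\langle\mathbf u,p_k\rangle=0$,
$$\ell_t(p_k)\le\Phi(z^t)+\langle W^t,z^k-z^t\rangle\le\Phi(z^k)=V_k(p_k).$$
This proves (B2). The same computation at the origin gives $\ell_t(0)\le\Phi(0)=0$.

The main children together cost no more than the parent, so some main child $j$ is live in every round. Evaluating $\Psi$ at the point mass at $j$ gives
$$V_t(p_t)\ge-1-(M-1)(1+2\rho)\ge-H'.$$
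This proves (B1).

**Reduction of (B3) and (B4).** For each started child, let $I_b$ be its third parameter and $d_b$ its vector from (B3). Then $\langle\hat g_{b,t},d_b\rangle\ge1$. The inequality in (B4) holds for $(e_{b,t},\hat g_{b,t})$, by assumption for live children and by Cauchy–Schwarz for closed ones. Since the children use disjoint coordinates,
$$\|e_t\|^2\le\frac{\alpha^2}{16}\Big(\|\hat g_t\|^2-\sum_b\frac{(W_b^t)^2}{I_b}\Big)+\theta_t^2 .$$
Thus (B4) holds for the parent in round $t$ if
$$\sum_b\frac{(W_b^t)^2}{I_b}\ge\frac1{I'}+\frac{16\theta_t^2}{\alpha^2}.\tag{11}$$

We will choose coefficients $a_b\ge0$ for the started children with $\sum_ba_b^2I_b\le I'$. Suppose that a round has $\theta_t=0$ and
$$\sum_ba_bW_b^t\ge1.\tag{12}$$
Then $\langle\hat g_t,\sum_ba_bd_b\rangle\ge1$, and (11) follows by Cauchy–Schwarz.

Let $\tau$ be the sum of $\sqrt{w_t}$ over the rounds in which some guard has positive weight. We distinguish two cases.

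**Case 1: $\tau\ge\eta^4Ms$.** In these rounds, the live main child costs at most $\sqrt{7w_t/8}\le\frac{15}{16}\sqrt{w_t}$, by Lemma 9. The main children therefore cost at most $Ms+1-\tau/16$ in total. Every started main child except possibly the last costs at least $s$. Their number is thus at most
$$M+2-\eta^4M/16\le(1-\eta^4/32)M,$$
provided that $M\ge64\eta^{-4}$.

Set $a_b=1$ for started main children, $a_b=0$ for guards, and $\theta_t=0$ for all $t$. Then $\sum_ba_b^2I_b\le I'$. The main weights sum to one, so (12) holds in every round. Both (B3), with $d=\sum_ba_bd_b$, and (B4) follow.

**Case 2: $\tau<\eta^4Ms$.** By Lemma 9, the guards cost at most $C\tau$ in total. Hence at most $C\eta^4M$ guards reach their budget. Allowing one further guard per site, at most $C\eta^4M$ guards start.

Let $\mathcal E$ be the set of indices within distance $129\sigma$ of $k$ for some site $(\sigma,k)$ that becomes exhausted during play. Such a site has $\eta^3\sigma$ guards that reached their budget, so $|\mathcal E|\le C\eta M$. Set $a_b=1$ for started guards, $a_j=2$ for started main children $j\in\mathcal E$, and $a_b=0$ otherwise. For small $\eta$,
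$$\sum_ba_b^2I_b\le C\eta^4M\cdot\frac Q{\eta^2}+C\eta MQ\le\frac{MQ}4 .$$

Call a round *narrow* if some maximizer has spread less than $\eta^{-4}$, and *wide* otherwise. Put $\theta=2/\sqrt{MQ}$. Set $\theta_t=\theta$ in narrow rounds and $\theta_t=0$ in wide rounds, and let
$$d=\sum_ba_bd_b+\mathbf u/\theta .$$
Then $\|d\|^2\le MQ/2\le I'$.

In a wide round, every maximizer $\pi$ has $\chi_v(\pi)=1$ for some site $v$. If $v$ is not exhausted in that round, every subgradient of $\Psi(\pi,\cdot)$ puts total weight one on the started guards of $v$. If $v$ is exhausted, then $\pi(\mathcal E)\ge1/2$. In either case the subgradient satisfies (12), and hence so does the average $W^t$. This gives (B3) and (B4) in wide rounds.

In a narrow round, $\langle\hat g_t,d\rangle\ge\theta_t/\theta=1$. By (8) and Lemma 9, there is a single interval of at most $C\eta^{-4}$ indices to which every maximizer gives mass at least $1/2$. Cauchy–Schwarz on the main weights yields
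$$\sum_b\frac{(W_b^t)^2}{I_b}\ge\frac{\eta^4}{CQ}.$$
The right side of (11) is at most $66/(\alpha^2MQ)$. Hence (11) holds once $M\ge C\eta^{-4}\alpha^{-2}$.

Fixing $\eta$ and then taking $C_0$ large enough completes the proof. $\square$

### A.6 Proof of Lemma 6

Normalize $L=1$ and $x_0=0$, and let $P=\lfloor\log_4(1/\varepsilon)\rfloor$. Consider an algorithm that makes fewer than $Ps$ queries. We count its output as another query, discard repeated queries, and pad the sequence. We may thus assume that it makes exactly $Ps$ distinct queries $x_t$, one of which is its output.

**The construction.** Divide the queries into $P$ phases of length $s$. In phase $k$, we act as the environment of an $(s,H_k,Q/H_k)$-block with $H_k=4^{-k}$. Playing for $s$ rounds is allowed because each round costs at most one.

Whenever a coordinate is opened, identify it with a unit vector orthogonal to all earlier such vectors and all queries made so far, including the current one. The number of coordinates is bounded in advance, so a finite dimension suffices.

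Let $d_k$ be the vector in (B3) at the end of phase $k$. Set $\nu=1/(12Q)$ and
$$\bar x_k=-3\sum_{i<k}H_id_i,\qquad q_k(x)=\frac\nu2\|x-\bar x_k\|^2,\qquad h_k=q_k+2H_k+\max_{t\in\text{phase }k}\ell_t .$$
Also set $h_{P+1}=q_{P+1}$. The vectors $d_i$ are orthogonal, so for $j\ge k$,
$$\frac\nu2\|\bar x_j-\bar x_k\|^2\le\frac38\sum_{i\ge k}H_i\le\frac{H_k}2.\tag{13}$$

To answer a query $x_t$ in phase $k$, let the block present $V_t$ and form
$$h^t=\max\{h_1,\dots,h_{k-1},\ q_k+2H_k+V_t\}.$$
Restrict this function to the set on which all open coordinates are nonpositive. Let $p_t$ minimize $h^t(p)+\frac12\|p-x_t\|^2$, and answer
$$G_t=x_t-p_t\in\partial h^t(p_t).$$
The point $p_t$ lies in the span of $x_t$ and the open coordinates, so it vanishes on all coordinates opened later.

The vector $G_t$ is a convex combination of subgradients of the active pieces, plus a normal vector $\mathbf n_t\ge0$. Let $\xi_t$ be the weight of the last piece and $g_t\in\partial V_t(p_t)$ the corresponding subgradient, chosen arbitrarily if $\xi_t=0$. On the coordinates of the current block,
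$$G_t=\nu p_t+\xi_tg_t+\mathbf n_t.\tag{14}$$
On a newly opened coordinate, $G_t=-p_t$. The normal component vanishes there if $p_t<0$ by complementarity, and if $p_t=0$ by (14). Hence (5) holds with $w_t=\xi_t/(1+\nu)$, and we pass this reply to the block.

After the last phase, let $h=\max_{k\le P+1}h_k$, restricted to the set on which all opened coordinates are nonpositive. Define
$$f(x)=\min_p\Big\{h(p)+\frac12\|p-x\|^2\Big\}.$$
Since $h$ is $\nu$-strongly convex, its Moreau envelope $f$ is $1$-smooth and strongly convex with modulus $\nu/(1+\nu)\ge1/\kappa$.

**Values.** We have $h\ge h_{P+1}\ge0$. By (B1), (B3) and (13), for $k\le P$,
$$h_k(\bar x_{P+1})\le H_k/2+2H_k-3H_k<0.$$
Thus $h(\bar x_{P+1})=0$ and $f^*=0$. Also, $f(0)\le h(0)\le H_1/2+2H_1<1$.

Fix a round $t$ of phase $k$. By (B2) and (B1),
$$h_k(p_t)=q_k(p_t)+2H_k+V_t(p_t)\ge q_k(p_t)+H_k .$$
For $j>k$, the vector $\bar x_j-\bar x_k$ is orthogonal to $\bar x_k$ and has a nonnegative inner product with $p_t$. Hence $q_j(p_t)\le q_k(p_t)+H_k/2$ by (13), and
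$$h_j(p_t)\le q_j(p_t)+H_k/2\le h_k(p_t).$$
It follows that $h(p_t)=h^t(p_t)\ge H_k$. Replacing $g_t$ by $\hat g_t$ in the decomposition of $G_t$ now gives
$$\hat G_t:=G_t+\xi_te_t\in\partial h(p_t).$$

**Validity of the oracle.** Strong convexity gives $\|\hat G_t\|^2\ge2\nu h(p_t)\ge2\nu H_k$. Property (B3) gives $\|\hat g_t\|^2\ge H_k/Q=12\nu H_k$. By (B1),
$$-\langle\hat g_t,p_t\rangle=\ell_t(0)-V_t(p_t)\le H_k.$$
Equation (14) therefore implies $\langle\hat G_t,\hat g_t\rangle\ge\xi_t\|\hat g_t\|^2-\nu H_k$. Combining these bounds,
$$\xi_t\|\hat g_t\|\le\|\hat G_t\|+\sqrt{\nu H_k/12}\le\tfrac54\|\hat G_t\| .$$
By (B4), the quantity $\Delta_t:=\|\hat G_t-G_t\|$ is at most $\frac{5\alpha}{16}\|\hat G_t\|$.

Since $\hat G_t\in\partial h(p_t)$, we have $\nabla f(p_t+\hat G_t)=\hat G_t$. Smoothness and $x_t=p_t+G_t$ give $\|\nabla f(x_t)-\hat G_t\|\le\Delta_t$. Therefore
$$\frac{\|G_t-\nabla f(x_t)\|}{\|\nabla f(x_t)\|}\le\frac{2\Delta_t}{\|\hat G_t\|-\Delta_t}\le\frac{5\alpha/8}{1-5/32}\le\alpha .$$
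Setting $G(x_t)=G_t$, and $G=\nabla f$ elsewhere, defines an $\alpha$-oracle consistent with all answers.

**Error of the output.** The subgradient inequality for $h$ at $p_t$ gives
$$f(x_t)\ge h(p_t)+\langle\hat G_t,G_t\rangle-\tfrac12\|\hat G_t\|^2\ge h(p_t)\ge4^{-P}\ge\varepsilon ,$$
where the second inequality uses $\Delta_t\le\frac12\|\hat G_t\|$. Since $f^*=0$ and $f(0)<1$, no query meets the required accuracy. In particular, the output does not. $\square$

### A.7 Proof of Theorem 7

Let $M=\lceil C_0/\alpha^2\rceil$, and let $r\ge0$ be the largest integer with $217M^{2r}\le\kappa$. Set
$$s_0=\Big\lfloor\sqrt{\kappa/217}\,(1-c_0)^{-r/2}M^{-r}\Big\rfloor\ge1,\qquad s=s_0M^r .$$
Lemma 4 with budget $s_0$, followed by $r$ applications of Lemma 5, gives an $(s,1,Q)$-block with $Q=18(1-c_0)^rs^2$. Since $1+12Q\le1+216\kappa/217\le\kappa$, Lemma 6 applies.

We have $r\ge\log(\kappa/217)/(2\log M)-1$ and $\log M\le C\log(1/\alpha)$. Hence
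$$s\ge\tfrac12\sqrt{\kappa/217}\,(1-c_0)^{-r/2}\ge c\,\kappa^{\frac12+\frac c{\log(1/\alpha)}} .$$
The theorem follows because $\lfloor\log_4(1/\varepsilon)\rfloor\ge c\log(1/\varepsilon)$ for $\varepsilon\le1/4$. $\square$

### A.8 Proof of Corollary 8

If $\alpha\le c/\log\kappa$, then $\kappa e^{-c/\alpha}\le1$. The two-sided bound follows from Theorems 3 and 7.

If $\alpha\le\kappa^{-\delta}$, this bound applies for all large $\kappa$, and $\kappa^{C/\log(1/\alpha)}\le e^{C/\delta}$. Hence $\alpha(\kappa)$ permits acceleration.

Conversely, if $\alpha(\kappa)$ permits acceleration, Theorem 7 shows that $\log\kappa/\log(1/\alpha(\kappa))$ is bounded for large $\kappa$. This means that $\alpha(\kappa)\le\kappa^{-\delta}$ for some $\delta>0$. $\square$
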